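\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\jj}{\mathrm{j}}

\title{\LARGE Strong Converse and Second-Order Sum Rates of Discrete Memoryless Interference Channels with One-Sided Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies discrete memoryless interference channels with one-sided weak interference at a fixed probability of error. Zhu and Chen showed that treating interference as noise achieves the sum-rate capacity when the interference is degraded, and the same is known under a less noisy condition. For every channel in the larger class, we prove that a fixed probability of error below one raises the sum rate by at most $O(1/\sqrt n)$ at blocklength $n$, and that the exponential strong converse holds. The exact coefficient of $1/\sqrt n$ is then determined when the less noisy inequality holds with a factor below one and the optimal input of the interfered user is nondegenerate. Almost every degraded channel meets both conditions. These results extend to a range of weighted sum rates. Finally, a question of Zhu and Chen is answered in the negative: under their more capable condition, the sum-rate capacity can exceed their formula by an arbitrarily large amount.
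\end{abstract}

\section{Introduction}
In an interference channel (IC), two transmitters share a medium and each addresses its own receiver. One of the few settings with a known sum-rate capacity is that of one-sided weak interference. The Gaussian case is due to Sason \cite{Sason}. For the discrete memoryless IC (DMIC), Zhu and Chen \cite[Theorem 1]{ZC} proved that
\begin{equation}\label{eq:ZC}
C_{\rm sum}=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}
\end{equation}
if receiver 2 is free of interference and receiver 1 sees a degraded version of what receiver 2 sees. Related work falls under three headings, in increasing order of precision.

\begin{description}
\item[\bf Sum-Rate Capacity]\hfill\\
Degradedness can be relaxed to a less noisy condition \cite{Farsani,ZC}. Genie-aided converses give (\ref{eq:ZC}) for certain two-sided channels \cite{LNX}, including all channels close to a regular interference-free one \cite{Qu}. Capacity regions of further classes appear in \cite{GNZ}. If $Y_2=X_2$, treating interference as noise maximizes $\mu R_1+R_2$ for $\mu\le1$, while for larger $\mu$ even the Han--Kobayashi scheme can be suboptimal \cite{NXY}. All these results concern vanishing probability of error.

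\item[\bf Strong Converse]\hfill\\
For the multiple-access channel (MAC), the strong converse was proved by Dueck \cite{Dueck} and Ahlswede \cite{Ahl82}, and Kosut \cite{Kosut} obtained a remainder of order $1/\sqrt n$. For the IC, strong converses are known under strong interference, in both the Gaussian \cite{FT} and the discrete case \cite{KK}.

\item[\bf Second-Order Rates]\hfill\\
The coefficient of $1/\sqrt n$ is known for the Gaussian IC with strictly very strong interference \cite{LTM}. For the MAC, see \cite{SMG} for achievability with constant composition codes, and the recent papers \cite{Tan,MAC26} for Gaussian corner points and for weighted sum rates of discrete channels.
\end{description}

In the channels under the last two headings, every receiver can decode every message. Weak interference poses a different problem. The undecoded codeword acts as noise with memory, and the designer of the code may shape this noise. A second-order converse has to show that such shaping improves neither the mean nor the fluctuations of the information densities.

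This paper gives such a converse. Theorem \ref{thm:strong} strengthens (\ref{eq:ZC}) to a finite-blocklength bound and an exponential strong converse on the whole less noisy class. Theorem \ref{thm:second}, the main result, gives the exact second-order term under a strictness condition and a nondegeneracy condition. By Proposition \ref{prop:generic}, it applies to almost every channel in the class of Zhu and Chen. We know of no earlier result of either kind for this class. Theorem \ref{thm:mc} settles the question in \cite[Remark 1]{ZC} by showing that the less noisy condition cannot be relaxed to a more capable one.

Section \ref{sec:prelim} fixes the model and lists the results we use. Section \ref{sec:main} contains the strong converse, the second-order theorem and an example. Section \ref{sec:mc} treats the more capable condition, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

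\section{Preliminaries}\label{sec:prelim}
\subsection{Discrete Memoryless Z Interference Channels}
A discrete memoryless Z interference channel (DMZIC) is a DMIC $p(y_1y_2|x_1x_2)$ on finite alphabets whose marginals have the form $W(y_1|x_1x_2)$ and $V(y_2|x_2)$. We write $W_{x_1}$ for the channel from $X_2$ to $Y_1$ when $X_1=x_1$, and $W_{x_1^n}=\prod_iW_{x_{1i}}$. We write $V_s$ for $V$ followed by an erasure channel that retains its input with probability $s$.

A code of length $n$ has independent uniform messages $A$ and $B$, taking $M_1$ and $M_2$ values, codewords $X_1^n=f_1(A)$ and $X_2^n=f_2(B)$, and a decoder at each receiver. Its \emph{success probability} $P_c$ is the probability that both decoders are correct. A \emph{subcode} restricts each message to a subset and keeps the decoders. For $\mu>0$ and $0<\epsilon<1$, let $R_\mu(n,\epsilon)$ be the largest value of $\frac1n(\mu\log M_1+\log M_2)$ over codes with $P_c\ge1-\epsilon$.

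A product input $p=(p_1,p_2)$ induces the distributions
\[
w_p(\cdot|x_1)=p_2W_{x_1},\qquad q_p=\sum_{x_1}p_1(x_1)w_p(\cdot|x_1),\qquad r_p=p_2V.
\]
We put
\[
T(p)=\mu I(X_1;Y_1)+I(X_2;Y_2),\qquad C_\mu=\max_pT(p).
\]
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The subscript $\setminus i$ omits coordinate $i$. The letter $c$ denotes positive constants that do not depend on $n$ or on the code and may change from line to line. We write $o_P(a_n)$ for a term whose ratio to $a_n$ tends to zero in probability.

\subsection{Existing Results for DMZICs}
Zhu and Chen prove (\ref{eq:ZC}) for the degraded channels
\begin{equation}\label{eq:deg}
p(y_1y_2|x_1x_2)=V(y_2|x_2)K(y_1|x_1y_2).
\end{equation}
It suffices that $I(U;Y_1|X_1)\le I(U;Y_2)$ for all $p(x_1)p(ux_2)$ \cite{Farsani,ZC}. They leave open whether it suffices that
\begin{equation}\label{eq:mc}
I(X_2;Y_1|X_1)\le I(X_2;Y_2)\quad\text{for all }p(x_1)p(x_2).
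\end{equation}

\subsection{Useful Inequalities}
\begin{itemize}
\item \emph{Less noisy order} \cite{KM}. A channel $V'$ is less noisy than $W'$ if and only if $D(PW'\|P'W')\le D(PV'\|P'V')$ for all inputs $P,P'$. The order is preserved under products of channels, as one sees by replacing one factor at a time.
\item \emph{Reverse hypercontractivity} \cite{MOS,LHV}. Let $\nu$ be a product distribution, and let the Markov operator $\mathsf T$ resample each coordinate from $\nu$ independently with probability $\theta$. Then $\E_\nu\log\mathsf T1_{\cD}\ge\theta^{-1}\log\nu(\cD)$ for every set $\cD$.
\item \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\Var F\le\sum_i\E(F-F_i)^2$.
\item \emph{Concentration} \cite[Theorem 6.7]{BLM}. Let $\nabla_iF(z)$ be the largest absolute change in the real function $F$ caused by changing coordinate $i$ of $z$. If $\sum_i(\nabla_iF(z))^2\le v$ for all $z$, then $\Pr\{|F-\E F|>t\}\le2e^{-t^2/(2v)}$ under every product distribution.
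\end{itemize}

\section{The DMZIC with Weak Interference}\label{sec:main}
\subsection{Channel Model and Strong Converse}
\begin{definition}
For $0<\eta\le1$, a DMZIC has \emph{$\eta$-weak interference} if
\[
I(U;Y_1|X_1)\le\eta I(U;Y_2)\quad\text{for all }p(x_1)p(ux_2).
\]
Equivalently, $V_\eta$ is less noisy than every $W_{x_1}$.
\end{definition}

Every channel (\ref{eq:deg}) has $1$-weak interference. If $K$ has no zero entry, it has $\eta$-weak interference for some $\eta<1$. Indeed, $K$ is then a mixture of some channel, with weight $\eta$, and of the uniform distribution, so $W_{x_1}$ is a degraded version of $V_\eta$.

\begin{theorem}\label{thm:strong}
Let a DMZIC have $\eta$-weak interference and let $0<\mu\le1/\eta$. There is a constant $c$, depending only on the alphabets and $\mu$, such that every code with $P_c>0$ satisfies
\begin{equation}\label{eq:strong}
\mu\log M_1+\log M_2\le nC_\mu+c\big(\sqrt{n\ell}+\ell\big),\qquad \ell=\log\frac2{P_c}.
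\end{equation}
Hence $R_\mu(n,\epsilon)\to C_\mu$ for every $\epsilon\in(0,1)$, and $P_c$ decays exponentially at any weighted sum rate above $C_\mu$.
\end{theorem}

The case $\mu=\eta=1$ contains (\ref{eq:ZC}). The proof uses two lemmas. Throughout, $\zeta=\eta\max\{1,\mu\}\le1$.

\begin{lemma}\label{lem:block}
Let $P$ be any distribution on $\cX_2^n$, let $P^\circ=\prod_ip_{2i}$, and put $d(s)=D(PV_s^n\|P^\circ V_s^n)$. If $d(1)<\infty$, then for every $x_1^n$,
\begin{equation}\label{eq:block}
\mu D(PW_{x_1^n}\|P^\circ W_{x_1^n})\le d(\zeta)\le\zeta d(1).
\end{equation}
If also $\zeta<1$ and $Z^n\sim PV_\zeta^n$, then
\begin{equation}\label{eq:deriv}
\sum_i\big[I(Z_i;Z_{\setminus i})+D(P_{Z_i}\|p_{2i}V_\zeta)\big]\le\frac{d(1)}{1-\zeta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $r_i=p_{2i}V$, and let the random set $J$ contain each index independently with probability $s$. Then $d(s)=\E_JD(P_{Y_{2,J}}\|\prod_{i\in J}r_i)$. Differentiating gives
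\[
d'(s)=\sum_i\E_J\big[I(Y_{2i};Y_{2,J\setminus i})+D(P_{Y_{2i}}\|r_i)\big].
\]
This is nonnegative and nondecreasing in $s$. So $d$ is convex, with $d(0)=0$. By the less noisy order, the divergence on the left of (\ref{eq:block}) is at most $d(\eta)$, and convexity gives $\mu d(\eta)\le d(\zeta)\le\zeta d(1)$. The left side of (\ref{eq:deriv}) equals $\zeta d'(\zeta)$, and $(1-\zeta)d'(\zeta)\le d(1)$.
\end{IEEEproof}

Given distributions $p_{2i}$ on $\cX_2$ and $q_i$ on $\cY_1$, put $w_i(\cdot|x_1)=p_{2i}W_{x_1}$, $r_i=p_{2i}V$ and
\begin{equation}\label{eq:S}
S_1=\sum_{i=1}^n\log\frac{w_i(Y_{1i}|X_{1i})}{q_i(Y_{1i})},\qquad
S_2=\sum_{i=1}^n\log\frac{V(Y_{2i}|X_{2i})}{r_i(Y_{2i})}.
\end{equation}

\begin{lemma}\label{lem:fano}
Let $(A,B)$ have any joint distribution on message pairs whose conditional success probability is at least $e^{-\ell}$. If $S_1,S_2$ are almost surely finite, then for $0<\theta<1$,
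\[
\mu H(A)+H(B|A)+(1-\zeta)D\Big(P_{Y_2^n}\Big\|\prod_ir_i\Big)\le\E[\mu S_1+S_2]+c\Big(n\theta+\frac\ell\theta\Big).
\]
\end{lemma}
\begin{IEEEproof}
We first sharpen Fano's inequality by the method of \cite{LHV}. Let $\cD_a$ be the decoding set of message $a$, let $k=|\cY_1|$, and define the channel
\[
N(y'|y)=\frac{(1-\theta)1\{y'=y\}+\theta}{1-\theta+k\theta}.
\]
The numbers $N^n(\cD_a|y^n)$ sum over $a$ to at most one. For every product distribution $\nu$ they are at least $(1+k\theta)^{-n}\mathsf T1_{\cD_a}(y^n)$. Take $\nu$ to be the law of $Y_1^n$ given the message pair. Reverse hypercontractivity gives
\[
H(A|Y_1^n)\le-\E\log N^n(\cD_A|Y_1^n)\le nk\theta+\ell/\theta.
\]
The same argument bounds $H(B|Y_2^n)$. Let $D_1$ and $D_2$ be the averages over $A$ of $D(P_{Y_1^n|A}\|\prod_iw_i(\cdot|X_{1i}))$ and $D(P_{Y_2^n|A}\|\prod_ir_i)$. Then
\begin{align*}
\mu H(A)+H(B|A)-c(n\theta+\ell/\theta)
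&\le\mu I(A;Y_1^n)+I(B;Y_2^n|A)\\
&\stackrel{(a)}{=}\E[\mu S_1+S_2]-\mu D\Big(P_{Y_1^n}\Big\|\prod_iq_i\Big)+\mu D_1-D_2\\
&\stackrel{(b)}{\le}\E[\mu S_1+S_2]-(1-\zeta)D_2,
\end{align*}
where $(a)$ expands the logarithms in (\ref{eq:S}), and $(b)$ applies (\ref{eq:block}) to the law of $X_2^n$ given $A$. By convexity, $D_2\ge D(P_{Y_2^n}\|\prod_ir_i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:strong}]
Treating interference as noise achieves $C_\mu$, so only (\ref{eq:strong}) needs proof. We use a wringing step over rectangles, in the manner of \cite{Kosut}.

Let $\upsilon$ be the uniform distribution on message pairs. Let $\cG$ be the set of pairs with success probability at least $e^{-\ell}=P_c/2$, so that $\upsilon(\cG)\ge e^{-\ell}$. Put $\theta=\min\{1/2,\sqrt{\ell/n}\}$. Choose a nonempty product set $\cR$ of message pairs that maximizes $\upsilon(\cG\cap\cR)/\upsilon(\cR)^{1-\theta}$.

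Comparison with the set of all pairs gives $\upsilon(\cG\cap\cR)^\theta\ge e^{-\ell}$. Let $(A,B)$ be uniform on $\cG\cap\cR$. Then
\[
H(A)\ge\log M_1-\ell/\theta,\qquad H(B|A)\ge\log M_2-\ell/\theta.
\]
Let $P_i$ be the resulting law of $(X_{1i},X_{2i})$, and let $\pi_i=p_{1i}\times p_{2i}$ be its law when the pair is uniform on $\cR$. Fixing $(X_{1i},X_{2i})$ defines a product subset of $\cR$, so maximality gives $P_i\le\pi_i^{1-\theta}$ pointwise.

For a product input $p$, define
\begin{equation}\label{eq:G}
G_p(x_1,x_2)=\mu D(W(\cdot|x_1x_2)\|q_p)+D(V(\cdot|x_2)\|r_p)-\mu D(W(\cdot|x_1x_2)\|w_p(\cdot|x_1)).
\end{equation}
Its mean under $p$ is $T(p)$. On the support of $\pi_i$ we have $0\le G_{\pi_i}\le(1+\mu)\log(1/\pi_i)$, where the lower bound is (\ref{eq:block}) with $n=1$. Since $\pi^{1-\theta}-\pi\le\theta\sqrt\pi\log(1/\pi)$ for $0<\pi\le1$,
\[
\E_{P_i}G_{\pi_i}\le T(\pi_i)+(1+\mu)\theta\sum_x\sqrt{\pi_i(x)}\log^2\pi_i(x)\le T(\pi_i)+c\theta.
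\]
Now apply Lemma \ref{lem:fano} with $p_{2i}$ and $q_i=q_{\pi_i}$, for which $\E[\mu S_1+S_2]=\sum_i\E_{P_i}G_{\pi_i}$. It yields
\begin{equation}\label{eq:stable}
\mu\log M_1+\log M_2\le\sum_iT(p_{1i},p_{2i})+c\big(\sqrt{n\ell}+\ell\big),
\end{equation}
where $p_{1i},p_{2i}$ are the letter distributions of a subcode. This implies (\ref{eq:strong}).
\end{IEEEproof}

\subsection{Second-Order Sum Rate}
\begin{definition}
A DMZIC is \emph{nondegenerate} at weight $\mu$ if there are $p_1^*$ and $\kappa>0$ such that
\begin{equation}\label{eq:growth}
T(p_1,p_2)\le C_\mu-\kappa\|p_1-p_1^*\|^2\quad\text{for all }p_1,p_2.
\end{equation}
\end{definition}

The condition allows zero transition probabilities, unused input letters, and several optimal inputs for user 2. Let $\Pi=\{p_2:T(p_1^*,p_2)=C_\mu\}$. When $\zeta<1$, Lemma \ref{lem:ref} below shows that all optimal inputs induce the same $w^*,q^*,r^*$. Define
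\[
\imath_1=\log\frac{w^*(Y_1|X_1)}{q^*(Y_1)},\qquad
\imath_2=\log\frac{V(Y_2|X_2)}{r^*(Y_2)},\qquad
\Sigma(p_2)=\E\,\Cov\big((\imath_1,\imath_2)\,\big|\,X_2\big),
\]
where $(X_1,X_2)\sim p_1^*\times p_2$.

\begin{theorem}\label{thm:second}
Let a DMZIC have $\eta$-weak interference with $\eta<1$, let $0<\mu<1/\eta$, and let the channel be nondegenerate at weight $\mu$. Then for every $\epsilon\in(0,1)$,
\[
R_\mu(n,\epsilon)=C_\mu-\frac{L_\mu(\epsilon)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),
\]
where, with $(N_1,N_2)\sim\mathcal N(0,\Sigma(p_2))$,
\begin{equation}\label{eq:L}
L_\mu(\epsilon)=\inf_{p_2\in\Pi}\ \inf\big\{\mu s_1+s_2:\Pr\{N_1\le s_1,\,N_2\le s_2\}\ge1-\epsilon\big\}.
\end{equation}
This expansion is achieved by treating interference as noise.
\end{theorem}

The hypotheses hold for almost every degraded channel, as shown in Appendix \ref{app:generic}.

\begin{proposition}\label{prop:generic}
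Let $|\cX_1|,|\cY_1|\ge2$ and fix any $V$. For Lebesgue almost every $K$, the channel (\ref{eq:deg}) satisfies the hypotheses of Theorem \ref{thm:second} with $\mu=1$.
\end{proposition}

The converse of Theorem \ref{thm:second} rests on four lemmas. They assume its hypotheses, so $\zeta<1$, and are proved in Appendices \ref{app:ref}--\ref{app:clt}. Call $y_2$, $y_1$ or $(x_1,y_1)$ \emph{possible} if it has positive probability under some input. The first lemma supplies the distributions to be used in (\ref{eq:S}).

\begin{lemma}\label{lem:ref}
All maximizers of $T$ induce the same $w^*,q^*,r^*$. Moreover, to each $p_1$ one can assign distributions $p_2$ on $\cX_2$ and $q$ on $\cY_1$ with the following properties, where $w(\cdot|x_1)=p_2W_{x_1}$ and $r=p_2V$.
\begin{enumerate}
\item[(i)] If $X_1\sim p_1$, then for every input $x_2$,
\[
\E\Big[\mu\log\frac{w(Y_1|X_1)}{q(Y_1)}+\log\frac{V(Y_2|x_2)}{r(Y_2)}\,\Big|\,X_2=x_2\Big]\le C_\mu.
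\]
\item[(ii)] On possible arguments, $w,q,r$ are bounded below by a positive constant independent of $p_1$, and differ from $w^*,q^*,r^*$ by at most $c\|p_1-p_1^*\|$.
\end{enumerate}
\end{lemma}

From now on, $p_{1i}$ is the law of $X_{1i}$ in the code at hand, and $p_{2i},q_i,w_i,r_i$ are assigned to $p_{1i}$ by Lemma \ref{lem:ref}. Thus $p_{2i}$ need not be the law of $X_{2i}$. With these choices in (\ref{eq:S}),
\begin{equation}\label{eq:mean}
\E[\mu S_1+S_2|B=b]\le nC_\mu\quad\text{for every }b.
\end{equation}

The second lemma extracts a well-behaved subcode. Its exponents are chosen for convenience.

\begin{lemma}\label{lem:sub}
Suppose that for some real $L$ and infinitely many $n$ there are codes with
\begin{equation}\label{eq:good}
P_c\ge1-\epsilon-o(1),\qquad \mu\log M_1+\log M_2\ge nC_\mu-L\sqrt n-o(\sqrt n).
\end{equation}
Along a subsequence they have subcodes that satisfy (\ref{eq:good}) and the following. Each codebook has constant composition, and the two types converge to $p_1^*$ and to some $p_2^*\in\Pi$. Also,
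\begin{align}
\sum_i\|p_{1i}-p_1^*\|^2&\le cn^{0.54},\label{eq:marg}\\
\Var\Big(\sum_ih_i(X_{1i})\Big)&\le cn^{0.06}\sum_i\|h_i\|^2\quad\text{for all }h_i:\cX_1\to\mathbb R,\label{eq:cov}\\
D\Big(P_{Y_2^n}\Big\|\prod_ir_i\Big)&\le cn^{0.54},\qquad D(P_{Y_2^n}\|(r^*)^n)\le cn^{0.77}.\label{eq:div}
\end{align}
\end{lemma}

For these subcodes, let $Z^n$ be obtained from $Y_2^n$ by retaining each letter independently with probability $\zeta$ and erasing the others. Put
\[
\Lambda_1=\log\frac{P_{Y_1^n|A}(Y_1^n|A)}{\prod_iw_i(Y_{1i}|X_{1i})},\qquad
\Lambda_2=\log\frac{P_{Z^n}(Z^n)}{\prod_i(p_{2i}V_\zeta)(Z_i)},\qquad
\lambda(B)=\E[\Lambda_2|B].
\]
Here $\Lambda_1$ is what receiver 1 gains from the structure of the interfering codebook, and $\Lambda_2$ is a loss that this structure causes at receiver 2. The third lemma shows that the loss covers the gain with high probability, and that it depends essentially on $B$ alone.

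\begin{lemma}\label{lem:exch}
For the subcodes of Lemma \ref{lem:sub},
\[
\Lambda_2=\lambda(B)+o_P(\sqrt n),\qquad \mu\Lambda_1\le\lambda(B)+o_P(\sqrt n).
\]
\end{lemma}

The fourth lemma is a central limit theorem for these deterministic codebooks.

\begin{lemma}\label{lem:clt}
For the subcodes of Lemma \ref{lem:sub}, let $\hat S_k=(\E[S_k|B]-S_k)/\sqrt n$, and let $\psi_B$ be the characteristic function of $(\hat S_1,\hat S_2)$ given $B$. For each $t\in\mathbb R^2$,
\[
\psi_B(t)\to\psi(t):=\exp\big(-\tfrac12t^{\sf T}\Sigma(p_2^*)t\big)\quad\text{in probability}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:second}]
For achievability, take $p_2$ and $(s_1,s_2)$ feasible in (\ref{eq:L}), and $\delta>0$. Put
\[
\tau_k=n\E\imath_k-(s_k+\delta)\sqrt n,\qquad M_k=\big\lceil e^{\tau_k-\delta\sqrt n}\big\rceil.
\]
Draw the codewords of user 1 i.i.d.\ from $p_1^*$. Draw those of user 2 uniformly from the class of a type $p_2+O(1/n)$ with the same support as $p_2$. Receiver $k$ looks for a unique codeword whose sum of $\imath_k$ over the block exceeds $\tau_k$.

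The uniform distribution on the type class is at most $c(n+1)^{|\cX_2|}p_2^n$. By Markov's inequality, the probability that some wrong codeword passes at receiver $k$ is therefore at most $c(n+1)^{|\cX_2|}(M_k-1)e^{-\tau_k}=o(1)$.

Given $X_2^n$, the two sums for the true codewords form a sum of independent bounded vectors, with means $n\E\imath_k+O(1)$ and covariance $n\Sigma(p_2)+O(1)$. By the central limit theorem, the ensemble average of $P_c$ is at least
\[
\Pr\{\max_k(N_k-s_k)<\delta\}-o(1).
\]
This Gaussian probability exceeds $1-\epsilon$. Indeed, the Gaussian law has connected support, so either $\max_k(N_k-s_k)\le0$ almost surely or this maximum lies in $(0,\delta)$ with positive probability. Letting $\delta\to0$ proves achievability.

For the converse, it suffices to show that (\ref{eq:good}) implies $L\ge L_\mu(\epsilon)$. Pass to the subcodes of Lemma \ref{lem:sub}. We use the argument of \cite{VH}: for $M$ equiprobable messages $m$ and any output distribution $Q$, correct decoding and $P(y|m)<MQ(y)/n$ occur together with probability at most $1/n$, because the decoding sets are disjoint.

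At receiver 1 take $Q=\prod_iq_i$. The log-likelihood ratio is then $S_1+\Lambda_1$. At receiver 2, given the set $J$ of letters retained in $Z^n$, take $Q=P_{Y_{2,J}}\prod_{i\notin J}r_i$. The log-likelihood ratio is then $S_2-\Lambda_2$. For any $\delta>0$,
\begin{align*}
P_c&\le\Pr\{S_1+\Lambda_1\ge\log(M_1/n),\ S_2-\Lambda_2\ge\log(M_2/n)\}+2/n\\
&\stackrel{(a)}{\le}\Pr\{\hat S_1\le s_1(B),\ \hat S_2\le s_2(B)\}+o(1),
\end{align*}
where $(a)$ is Lemma \ref{lem:exch}, with
\[
s_1(B)=\frac{\E[S_1|B]+\lambda(B)/\mu-\log M_1}{\sqrt n}+\delta,\qquad
s_2(B)=\frac{\E[S_2|B]-\lambda(B)-\log M_2}{\sqrt n}+\delta.
\]
In the weighted sum $\lambda$ cancels. By (\ref{eq:mean}) and (\ref{eq:good}), uniformly in $b$,
\begin{equation}\label{eq:ssum}
\mu s_1(b)+s_2(b)\le L+(1+\mu)\delta+o(1).
\end{equation}

By Lemma \ref{lem:clt} and dominated convergence, $\int|\psi_B(t)-\psi(t)|e^{-\|t\|}dt\to0$ in probability. We can therefore pick messages $b_n$ for which this integral tends to zero and
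\[
\Pr\{\hat S_1\le s_1(b_n),\ \hat S_2\le s_2(b_n)\,|\,B=b_n\}\ge1-\epsilon-o(1).
\]
Along a subsequence $\psi_{b_n}\to\psi$ almost everywhere, so the conditional laws converge weakly to $\mathcal N(0,\Sigma(p_2^*))$. Tightness bounds both $s_k(b_n)$ from below, and (\ref{eq:ssum}) then bounds them from above. Any limit point $(s_1,s_2)$ is feasible in (\ref{eq:L}), by the portmanteau theorem. Thus $L_\mu(\epsilon)\le L+(1+\mu)\delta$, and $\delta$ was arbitrary.
\end{IEEEproof}

\textit{Remark 1:} The hypotheses and $C_\mu$ depend only on $W$ and $V$. The off-diagonal entry of $\Sigma$ depends on the joint law of the outputs. Physically and stochastically degraded channels with the same marginals can therefore differ at second order.

\subsection{Example}
\begin{example}
Let the inputs be binary and let $0<\alpha<\beta\le1$. Receiver 1 sees the integer sum $X_1+X_2$ with probability $\alpha$, receiver 2 sees $X_2$ with probability $\beta$, and each sees an erasure otherwise. The interference is $(\alpha/\beta)$-weak, and for $\mu=1$,
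\[
T(p)=\alpha H(X_1+X_2)+(\beta-\alpha)H(X_2).
\]
As is well known from the binary adder MAC, $H(X_1+X_2)$ is maximized only by uniform inputs. With $\Pr\{X_k=1\}=\frac12+a_k$, its quadratic term there is $2a_1a_2\log2-(a_1+a_2)^2$, which is negative definite. So (\ref{eq:growth}) holds.

Measured in bits, $C_1=\alpha/2+\beta$, and $\imath_1,\imath_2$ are Bernoulli variables with means $\alpha/2$ and $\beta$, independent of $X_2$. The diagonal entries of $\Sigma$ are $\frac\alpha2(1-\frac\alpha2)$ and $\beta(1-\beta)$. The off-diagonal entry is $0$ for independent erasures and $\alpha(1-\beta)/2$ for the physically degraded channel. For $\beta=1$,
\[
R_1(n,\epsilon)=1+\frac\alpha2-\sqrt{\frac{\alpha(2-\alpha)}{4n}}\,\mathsf Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt n}\Big)\quad\text{bits},
\]
where $\mathsf Q$ is the Gaussian tail function. The erasures account for $\alpha(1-\alpha)/2$ of this variance. The remaining $\alpha^2/4$ comes from the number of positions in which the two codewords agree, and no design of the codebooks improves on it.
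\end{example}

\section{The DMZIC under the More Capable Condition}\label{sec:mc}
We now show that (\ref{eq:mc}) does not imply (\ref{eq:ZC}). In fact, any DMZIC with a noisy interference link can be made to satisfy (\ref{eq:mc}) without changing the gap between its sum-rate capacity $C_{\rm sum}$ and $C_1$, the right side of (\ref{eq:ZC}).

\begin{theorem}\label{thm:mc}
Suppose a DMZIC satisfies $I(X_2;Y_1|X_1)\le(1-1/k)H(X_2)$ for some integer $k\ge2$ and all product inputs. (Such a $k$ exists whenever $W$ has no zero entry.) Then there is a DMZIC satisfying (\ref{eq:mc}) for which
\[
C'_{\rm sum}=C_{\rm sum}+(k-1)\log|\cX_2|,\qquad C_1'=C_1+(k-1)\log|\cX_2|.
\]
\end{theorem}
\begin{IEEEproof}
The construction uses additive secret sharing. Identify $\cX_2$ with $\mathbb Z_m$. The new input of user 2 is $X_2'=(U_1,\dots,U_k)\in\mathbb Z_m^k$, and $X_2=U_1+\dots+U_k$ enters the old channel. Receiver 1 is unchanged. Receiver 2 sees $Y_2'=(Y_2,J,U_{\setminus J})$, where $J$ is uniform on $\{1,\dots,k\}$ and independent of everything else. Then
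\[
I(X_2';Y_2')\ge\frac1k\sum_{j=1}^kH(U_{\setminus j})\stackrel{(a)}{\ge}\frac{k-1}kH(X_2')\ge\frac{k-1}kH(X_2)\ge I(X_2';Y_1|X_1),
\]
where $(a)$ is Han's inequality \cite[Theorem 4.1]{BLM}. So (\ref{eq:mc}) holds.

Over $n$ uses, let $\tilde U^n$ denote the revealed shares. For every input distribution,
\[
I\big((X_2')^n;(Y_2')^n\big)=I(X_2^n;Y_2^n)+H(\tilde U^n|Y_2^nJ^n)\le I(X_2^n;Y_2^n)+n(k-1)\log m.
\]
For any law of $X_2^n$, equality holds when the shares are uniform given their sums. Also, $I(X_1^n;Y_1^n)$ depends on the new input only through $X_2^n$. Hence the maximum of $\frac1n[I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)]$ over independent inputs grows by exactly $(k-1)\log m$ on passing to the new channel. This maximum is $C_1$ for $n=1$, and it tends to $C_{\rm sum}$ as $n\to\infty$ \cite{Ahl71}.
\end{IEEEproof}

\begin{example}
Let $\cX_1=\cX_2=\mathbb Z_m$ with $m\ge2$. Receiver 1 sees the pair $(X_1,X_2)$, the sum $X_1+X_2$ modulo $m$, or an erasure, with probabilities $\frac14,\frac14,\frac12$. Receiver 2 sees $X_2$ with probability $\frac14$ and an erasure otherwise. Then
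\[
I(X_1;Y_1)+I(X_2;Y_2)=\tfrac14H(X_1)+\tfrac14H(X_1+X_2),
\]
so $C_1=\frac12\log m$. With uniform inputs, $I(X_2;Y_1)=I(X_2;Y_2)=\frac14\log m$. Receiver 1 can thus decode the interference first, and then its own message at rate $\frac12\log m$. Both rates are individually maximal, so $C_{\rm sum}=\frac34\log m$.

Since $I(X_2;Y_1|X_1)=\frac12H(X_2)$, Theorem \ref{thm:mc} applies with $k=2$. The resulting channel satisfies (\ref{eq:mc}) and has sum-rate capacity $\frac74\log m$, while the right side of (\ref{eq:ZC}) is $\frac32\log m$. The gap is unbounded in $m$.
\end{example}

\section{Conclusion}\label{sec:concl}
For every DMZIC satisfying the less noisy condition, the sum-rate capacity has an exponential strong converse, and a fixed probability of error gains at most $O(1/\sqrt n)$. If the condition holds with a factor below one and the channel is nondegenerate, treating interference as noise is also optimal at second order, with the coefficient (\ref{eq:L}). The more capable condition is insufficient even at first order. We have not determined the second-order term for degenerate channels or for channels that require $\eta=1$.

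\appendices
\section{Proof of Lemma \ref{lem:ref}}\label{app:ref}
Let $p=(p_1,p_2)$ and $p'=(p_1,p_2')$. Whenever the terms are finite, (\ref{eq:G}) and (\ref{eq:block}) give
\begin{align}
\E_{p'}G_p-T(p')&=\mu D(q_{p'}\|q_p)+D(r_{p'}\|r_p)-\mu D(w_{p'}\|w_p|p_1)\nonumber\\
&\ge(1-\zeta)D(r_{p'}\|r_p).\label{eq:tangent}
\end{align}

Given $p_1$, let $p_2$ maximize $T(p_1,\cdot)$. Fix $x_2$, and for $0<t<1$ let $p^t=(p_1,(1-t)p_2+t1_{x_2})$. By (\ref{eq:tangent}), $\E_pG_{p^t}\ge T(p)$, so
\[
T(p)\ge T(p^t)\ge(1-t)T(p)+t\sum_{x_1}p_1(x_1)G_{p^t}(x_1,x_2).
\]
Together with (\ref{eq:G}) and (\ref{eq:block}), this gives
\[
(1-\zeta)D(V(\cdot|x_2)\|r_{p^t})\le\sum_{x_1}p_1(x_1)G_{p^t}(x_1,x_2)\le T(p).
\]
Let $t\to0$. Then $D(V(\cdot|x_2)\|r_p)\le C_\mu/(1-\zeta)$ for every $x_2$. By the less noisy order, the same bound holds for every $D(W(\cdot|x_1x_2)\|w_p(\cdot|x_1))$. So $r_p$ and $w_p$ are uniformly bounded below on possible arguments, and by continuity
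\begin{equation}\label{eq:kkt}
\sum_{x_1}p_1(x_1)G_p(x_1,x_2)\le T(p)\quad\text{for all }x_2.
\end{equation}
From (\ref{eq:tangent}) and (\ref{eq:kkt}), for every $p_2'$,
\begin{equation}\label{eq:gap}
T(p)-T(p')\ge(1-\zeta)D(r_{p'}\|r_p).
\end{equation}
Taking $p_1=p_1^*$ shows that all maximizers share $r^*$. By the less noisy order they share $w^*$, and hence $q^*$. Since $p_1^*$ achieves the capacity of $w^*$, $q^*$ is positive on all possible $y_1$.

Write $I(p_1,w)$ for the mutual information across a channel $w$. Apply (\ref{eq:gap}) with $p_2'\in\Pi$, and add $T(p_1^*,p_2')-T(p_1^*,p_2)\ge0$. For $p_1$ near $p_1^*$,
\begin{align*}
(1-\zeta)D(r^*\|r_p)&\le\mu\big[I(p_1,w_p)-I(p_1,w^*)-I(p_1^*,w_p)+I(p_1^*,w^*)\big]\\
&\le c\|p_1-p_1^*\|\,\|w_p-w^*\|.
\end{align*}
The last step holds because all possible transition and output probabilities are bounded below along the segments involved, so the mixed derivatives of $I$ are bounded. By Pinsker's inequality and the less noisy order, $\|r_p-r^*\|^2+\|w_p-w^*\|^2\le cD(r^*\|r_p)$. Thus $r_p,w_p,q_p$ are within $c\|p_1-p_1^*\|$ of $r^*,w^*,q^*$. Away from $p_1^*$ this estimate is trivial.

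Finally, put $q=\gamma q_p+(1-\gamma)q^*$ with $\gamma=\exp(-\kappa\|p_1-p_1^*\|^2/\mu)$. The first term bounds $q$ from below near $p_1^*$, and the second does so elsewhere. This proves (ii). Replacing $q_p$ by $q$ raises the left side of (\ref{eq:kkt}) by at most $\mu\log(1/\gamma)=\kappa\|p_1-p_1^*\|^2$. So (i) follows from (\ref{eq:growth}).

\section{Proof of Lemma \ref{lem:sub}}\label{app:sub}
Reducing correlations by conditioning at a small cost in entropy is an idea found in \cite{Dueck,Ahl82} and \cite{Eldan}. Here the cost must be $o(\sqrt n)$ and the success probability must be preserved.

\emph{Step 1: constant composition.} The type classes that hold less than a fraction $(n+1)^{-|\cX_1|-1}$ of the messages of user 1 together hold a fraction $o(1)$. Among the other classes keep the one with the largest success probability. Do the same for user 2. This preserves (\ref{eq:good}).

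\emph{Step 2: removing biased sets.} For a message $a$ of user 1, let $e(a)\in\mathbb R^{n|\cX_1|}$ have entries $1\{x_{1i}(a)=x\}-p_1^*(x)$. Then $\|e(a)\|^2\le2n$. For a set $\cA$ of such messages, let $\bar e(\cA)$ be the average of $e$ over $\cA$, and let $P_c(\cA)$ be the success probability of the subcode. Note that $\|\bar e(\cA)\|^2$ is the left side of (\ref{eq:marg}) for that subcode.

Call $\cA$ \emph{biased} if, for some $\rho\ge n^{0.27}$ and some unit vector $v$,
\[
|\cA|\ge M_1e^{-\kappa\rho^2/(2\mu)}\qquad\text{and}\qquad\langle e(a),v\rangle\ge\rho\ \text{ for all }a\in\cA.
\]
Every nonempty subset of such a set has $\|\bar e\|\ge\rho$. Applying (\ref{eq:stable}) and (\ref{eq:growth}) to the subcode $\cA$ gives
\[
nC_\mu-c\sqrt n-\kappa\rho^2/2\le nC_\mu-\kappa\rho^2+c(\sqrt{n\ell}+\ell).
\]
Hence $P_c(\cA)\le2\exp(-cn^{0.08})$, uniformly over biased sets.

Remove biased sets one after another until the remainder $\cA_0$ contains none. Then $(|\cA_0|/M_1)P_c(\cA_0)\ge1-\epsilon-o(1)$.

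Suppose $\cA\subseteq\cA_0$ has $\|\bar e(\cA)\|=2\rho$ with $\rho\ge n^{0.27}$, and let $v$ be the direction of $\bar e(\cA)$. At least a fraction $\rho/\sqrt{2n}\ge1/n$ of $\cA$ satisfies $\langle e(a),v\rangle\ge\rho$. This subset is not biased, so $|\cA|/n<M_1e^{-\kappa\rho^2/(2\mu)}$. Therefore every nonempty $\cA\subseteq\cA_0$ satisfies
\begin{equation}\label{eq:bias}
\|\bar e(\cA)\|^2\le cn^{0.54}+c\log\frac{|\cA_0|}{|\cA|}.
\end{equation}

\emph{Step 3: the codebook of user 1.} Choose a nonempty $\cA\subseteq\cA_0$ that maximizes
\[
\Phi(\cA)=P_c(\cA)-n^{-0.49}\log\frac{|\cA_0|}{|\cA|}+n^{-0.55}\|\bar e(\cA)\|^2.
\]
From $\Phi(\cA)\ge P_c(\cA_0)$ and (\ref{eq:bias}) we get $P_c(\cA)\ge P_c(\cA_0)-o(1)$ and $\log(|\cA_0|/|\cA|)\le cn^{0.49}$. So the subcode $\cA$ satisfies (\ref{eq:good}) and (\ref{eq:marg}).

Let $A$ be uniform on $\cA$, let $v$ be a unit vector, and let $\xi=\langle e(A),v\rangle$ have variance $\sigma^2>0$. The integer $N=\lfloor(\xi-\E\xi)/\sigma\rfloor$ has second moment at most $4$, so $H(N)\le c$. Given $N$, $\xi$ lies in an interval of length $\sigma$, so $\Var(\E[\xi|N])\ge3\sigma^2/4$. Average $\Phi$ over the level sets of $N$. Maximality gives
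\[
0\ge-n^{-0.49}H(N)+n^{-0.55}\,\E\big\|\E[e(A)|N]-\bar e(\cA)\big\|^2\ge-cn^{-0.49}+\tfrac34n^{-0.55}\sigma^2.
\]
Thus $\sigma^2\le cn^{0.06}$, which is (\ref{eq:cov}). The codebook of user 1, and with it $w_i,q_i,r_i$, is now fixed.

\emph{Step 4: the codebook of user 2.} Let $\delta=n^{-0.02}$. Delete the messages $b$ whose success probability, averaged over $A$, is below $2\delta$. At least a fraction $1-\epsilon-o(1)$ remains and $P_c$ does not decrease, so (\ref{eq:good}) still holds. Let $M_1,M_2$ now denote the new sizes.

For each remaining $b$, at least a fraction $\delta$ of the messages $a$ give a pair with success probability at least $\delta$. Consider the auxiliary law in which $B$ is uniform and $A$ is uniform on these messages. It leaves the law of $Y_2^n$ unchanged and has $H(A,B)\ge\log(\delta M_1M_2)$.

For fixed $b$, the variance of $\E[\mu S_1+S_2|A,B=b]$ under uniform $A$ is at most $cn^{1.06}$, by (\ref{eq:cov}) and Lemma \ref{lem:ref}(ii). By the Cauchy--Schwarz inequality, passing to the auxiliary law changes $\E[\mu S_1+S_2]$ by at most $\sqrt{cn^{1.06}/\delta}\le cn^{0.54}$. Apply Lemma \ref{lem:fano} to the auxiliary law, with $\ell=\log(1/\delta)$ and $\theta=n^{-1/2}$. In terms of independent messages, the result is
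\begin{equation}\label{eq:apriori}
nC_\mu-cn^{0.54}+(1-\zeta)D\Big(P_{Y_2^n}\Big\|\prod_ir_i\Big)\le\E[\mu S_1+S_2]\le nC_\mu,
\end{equation}
where the second inequality is (\ref{eq:mean}). This proves the first bound in (\ref{eq:div}). By (\ref{eq:marg}), $\sum_i\|p_{1i}-p_1^*\|\le cn^{0.77}$. With Lemma \ref{lem:ref}(ii) this gives the second bound. It also shows that the type of user 1 tends to $p_1^*$.

Pass to a subsequence on which the type of user 2 has a limit $p_2^*$. By (\ref{eq:div}), superadditivity and convexity of divergence, $p_2^*V=r^*$. So $(p_1^*,p_2^*)$ induces $w^*,q^*,r^*$, and $\E[\mu S_1+S_2]=nT(p_1^*,p_2^*)+o(n)$. Now (\ref{eq:apriori}) gives $p_2^*\in\Pi$.

\section{Proof of Lemma \ref{lem:exch}}\label{app:exch}
Let $\delta_i=I(Z_i;Z_{\setminus i})+D(P_{Z_i}\|p_{2i}V_\zeta)$. By (\ref{eq:deriv}) and (\ref{eq:div}), $\sum_i\delta_i=o(n)$.

Given $B$, the letters $Z_i$ are independent. Subtracting from $\Lambda_2$ the corresponding log-likelihood ratio of $Z_{\setminus i}$ leaves $\log\chi_i$, where
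\[
\chi_i=\frac{P(Z_i|Z_{\setminus i})}{(p_{2i}V_\zeta)(Z_i)}.
\]
We have $\E\log\chi_i=\delta_i$, and $\chi_i\le c$ by Lemma \ref{lem:ref}(ii). On a bounded interval, $x\log^2x\le c(x\log x-x+1)$. Averaging this inequality under $P_{Z_{\setminus i}}\times p_{2i}V_\zeta$ gives $\E\log^2\chi_i\le c\delta_i$. By the Efron--Stein inequality,
\[
\E\Var(\Lambda_2|B)\le c\sum_i\delta_i=o(n).
\]
This proves the first claim.

Now fix $A=a$ and condition on this event throughout. The same argument gives
\begin{align*}
\E\Var(\Lambda_1|B)&\le c\sum_i\E\,D\big(P_{Y_{1i}|Y_{1,\setminus i}}\big\|p_{2i}W_{x_{1i}}\big)\\
&\stackrel{(a)}{\le}c\sum_i\big[I(Z_i;Y_{1,\setminus i})+D(P_{Z_i}\|p_{2i}V_\zeta)\big]
\stackrel{(b)}{\le}c\sum_i\delta_i.
\end{align*}
Here $(a)$ applies the less noisy order between $V_\zeta$ and $W_{x_{1i}}$ to the posterior of $X_{2i}$ given $Y_{1,\setminus i}$. Step $(b)$ applies it to the product of the other $n-1$ letters, with auxiliary variable $Z_i$. The bound is uniform in $a$. Hence $\Lambda_1=\lambda_1(A,B)+o_P(\sqrt n)$, where $\lambda_1(A,B)=\E[\Lambda_1|A,B]$.

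It remains to compare $\lambda_1$ with $\lambda$. Keep $a$ fixed, and suppose the event $\cE=\{\mu\lambda_1(a,B)>\lambda(B)\}$ has probability $\nu>0$. Let $P'$ be the law of $X_2^n$ given $\cE$, and let $P^\circ=\prod_ip_{2i}$. Then
\begin{align*}
\E[\lambda_1(a,B)|\cE]&=D(P'W_{x_1^n}\|P^\circ W_{x_1^n})-D(P'W_{x_1^n}\|P_{X_2^n}W_{x_1^n}),\\
\E[\lambda(B)|\cE]&=D(P'V_\zeta^n\|P^\circ V_\zeta^n)-D(P'V_\zeta^n\|P_{X_2^n}V_\zeta^n).
\end{align*}
Both subtracted terms lie in $[0,\log(1/\nu)]$, because $P'\le P_{X_2^n}/\nu$. Applying (\ref{eq:block}) to $P'$ therefore gives
\[
\E\big(\mu\lambda_1(a,B)-\lambda(B)\big)^+\le\nu\log(1/\nu)\le1.
\]
This holds for every $a$, so Markov's inequality proves the second claim.

\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}
Single-letter expectations in this proof are under $p_1^*\times p_2^*$.

\emph{Step 1: reduction to the codewords.} Let $S_k^*$ be the sum of $\imath_k$ over the block. By Lemma \ref{lem:ref}(ii), (\ref{eq:marg}), (\ref{eq:cov}) and the law of total variance, $\Var(S_k-S_k^*|B)\le cn^{0.6}$. So we may replace $S_k$ by $S_k^*$.

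Given $B=b$, the number of positions with $(X_{1i},X_{2i})=(x_1,x_2)$ has mean $np_1^*(x_1)p_2^*(x_2)+o(n)$ by (\ref{eq:marg}), and variance at most $cn^{1.06}$ by (\ref{eq:cov}). So the joint type of the two codewords tends to $p_1^*\times p_2^*$ in probability, uniformly in $b$.

Put $u(x_1,x_2)=\E[\imath_1|x_1,x_2]$ and
\[
\Gamma=\frac1{\sqrt n}\sum_i\big(u(X_{1i},X_{2i})-\E[u(X_{1i},X_{2i})|B]\big).
\]
Given $(A,B)$, the vector $(S_1^*,S_2^*)$ is a sum of independent bounded vectors, and the mean of $S_2^*$ does not depend on $A$. Expanding each factor of its characteristic function to second order gives, uniformly in $B$,
\[
\psi_B(t)=\E[e^{-\jj t_1\Gamma}|B]\,e^{-t^{\sf T}\Sigma_0t/2}+o(1),\qquad \Sigma_0=\E\,\Cov((\imath_1,\imath_2)|X_1X_2),
\]
where $\jj=\sqrt{-1}$. By the law of total covariance, $\Sigma(p_2^*)=\Sigma_0+\mathrm{diag}(\sigma^2,0)$ with $\sigma^2=\E\Var(u|X_2)$. It remains to prove that, for each real $t$,
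\begin{equation}\label{eq:goal}
\E[e^{\jj t\Gamma}|B]\to e^{-t^2\sigma^2/2}\quad\text{in probability}.
\end{equation}

\emph{Step 2: a statistic at receiver 2.} Let $g(x_1,x_2)=u(x_1,x_2)-D(w^*(\cdot|x_1)\|q^*)$, so that $\E g(x_1,X_2)=0$ for every $x_1$. Replacing $u$ by $g$ does not change $\Gamma$, since codebook 1 has constant composition. It does not change $\sigma^2$ either: $p_1^*$ achieves the capacity of $w^*$, so the subtracted term is constant on its support.

If a row vector $z$ satisfies $zV=0$, it is a multiple of a difference of two distributions with the same output under $V$. The less noisy order then gives $zW_{x_1}=0$, so $z$ is orthogonal to $g(x_1,\cdot)$. Hence $g(x_1,\cdot)$ lies in the column space of $V$. That is, there is a function $\phi$ with
\[
\sum_{y_2}V(y_2|x_2)\phi(x_1,y_2)=g(x_1,x_2)\quad\text{for all }x_1,x_2.
\]
In particular, $\phi(x_1,\cdot)$ has mean zero under $r^*$.

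Let $\hat e_i\in\mathbb R^{\cX_1}$ be the indicator vector of $X_{1i}$ minus $p_{1i}$. Define
\[
F(y_2^n)=\E_A\,e^{\jj t\xi},\qquad \xi=\frac1{\sqrt n}\sum_i\langle\hat e_i,\phi(\cdot,y_{2i})\rangle.
\]
Also put $\phi_0(x_1,y_2)=\phi(x_1,y_2)-\E\phi(X_1,y_2)$ and
\[
\sigma_0^2=\E\phi_0(X_1,Y_2)^2,\qquad \sigma_1^2=\E\Var(\phi_0(X_1,Y_2)|X_1X_2).
\]
Then $\sigma_0^2-\sigma_1^2=\E\Var(g|X_2)=\sigma^2$.

We compute the mean of $F$ under two laws, conditioning first on $A$. Under $(r^*)^n$, the summands of $\xi$ are independent and of size $O(n^{-1/2})$, and $\xi$ has mean zero and variance $\sigma_0^2+o(1)$. Under the law of $Y_2^n$ given $B$, they are again independent. Now $\xi$ has mean $\Gamma$ and, by the convergence of the joint type, variance $\sigma_1^2+o_P(1)$. Therefore
\begin{equation}\label{eq:two}
\E_{(r^*)^n}F=e^{-t^2\sigma_0^2/2}+o(1),\qquad
\E[F(Y_2^n)|B]=e^{-t^2\sigma_1^2/2}\,\E[e^{\jj t\Gamma}|B]+o(1).
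\end{equation}

\emph{Step 3: concentration.} By Taylor's formula, changing $y_{2i}$ changes $F$ by at most
\[
cn^{-1/2}\big\|\E_A[\hat e_ie^{\jj t\xi}]\big\|+c/n.
\]
By (\ref{eq:cov}) and the Cauchy--Schwarz inequality, $\sum_i\|\E_A[\hat e_if(A)]\|^2\le cn^{0.06}$ for every real $f$ with $|f|\le1$. Apply this to $\cos t\xi$ and $\sin t\xi$. The squared changes of $F$ then sum to at most $cn^{-0.94}$, at every $y_2^n$.

Fix $\delta>0$ and apply the concentration inequality to the real and imaginary parts of $F$. Under $(r^*)^n$, the event $\cE=\{|F-\E_{(r^*)^n}F|>\delta\}$ has probability at most $4\exp(-c\delta^2n^{0.94})$. We transfer this to the output of the code, in the spirit of \cite{PV}. By data processing and (\ref{eq:div}),
\[
P_{Y_2^n}(\cE)\le\frac{D(P_{Y_2^n}\|(r^*)^n)+\log2}{-\log(r^*)^n(\cE)}=O(n^{-0.17}).
\]
Since $|F|\le1$, it follows that $\E[F(Y_2^n)|B]-\E_{(r^*)^n}F\to0$ in probability. With (\ref{eq:two}) this proves (\ref{eq:goal}).

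\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}
Almost every $K$ has no zero entry, and then one can take $\eta<1$. Fix an input that achieves the capacity of $V$, with output $r_0$. Outside a proper affine set of $K$, the rows $\sum_{y_2}r_0(y_2)K(\cdot|x_1y_2)$ are not all equal. Then $C_1$ exceeds the capacity of $V$, so $I(X_1;Y_1)>0$ at every maximizer of $T$.

For each $p$, $T(p)$ is convex in $K$, and hence so is $C_1$. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. So for almost every $K$,
\[
C_1(K+h)\le C_1(K)+\langle\nabla C_1,h\rangle+c\|h\|^2
\]
for all small $h$ with zero row sums. Fix a $K$ with all these properties, and a maximizer $p^*$ inducing $w^*,q^*,r^*$. Let $I^*>0$ be the value of $I(X_1;Y_1)$ at $p^*$. For any $p$, put $\Delta=C_1-T(p)$ and $\delta=\|p_1-p_1^*\|$. We must show that $\delta^2\le c\Delta$.

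Convexity gives $C_1(K+h)\ge T(p)+\langle\nabla_KT(p),h\rangle$. The gradients are bounded, so we may take $h$ to be a small fixed multiple of $\nabla_KT(p)-\nabla C_1$. This yields $\|\nabla_KT(p)-\nabla C_1\|\le c\sqrt\Delta$. In particular, $\nabla_KT(p^*)=\nabla C_1$.

The $(x_1,y_2)$ row of $\nabla_KT(p)$ is $r_p(y_2)p_1(x_1)\omega_p(x_1)$, where $\omega_p(x_1)$ is the vector $\log(w_p(\cdot|x_1)/q_p)$ minus its average over $y_1$. Summing over $y_2$ gives
\begin{equation}\label{eq:omega}
\|p_1(x_1)\omega_p(x_1)-p_1^*(x_1)\omega_{p^*}(x_1)\|\le c\sqrt\Delta.
\end{equation}
Since $I^*>0$, some $p_1^*(x_1)\omega_{p^*}(x_1)$ is nonzero. The rows with this $x_1$, together with (\ref{eq:omega}), give $\|r_p-r^*\|\le c\sqrt\Delta$.

Let $\Delta'=C_1-T(p_1,p_2^*)$. As $K$ is positive, $I(X_1;Y_1)$ has bounded mixed derivatives in $(p_1,r_p)$. Since $T(p_1^*,p_2)\le T(p^*)$, it follows that $\Delta'\le\Delta+c\delta\sqrt\Delta$. On the other hand,
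\[
\Delta'=D(p_1w^*\|q^*)+\sum_{x_1}p_1(x_1)\big[I^*-D(w^*(\cdot|x_1)\|q^*)\big],
\]
and every term is nonnegative because $p_1^*$ achieves the capacity of $w^*$. By Pinsker's inequality, $\|q_p-q^*\|\le c(\sqrt\Delta+\sqrt{\Delta'})$. The same bound then holds for $\|\omega_p(x_1)-\omega_{p^*}(x_1)\|$.

If $\omega_{p^*}(x_1)\ne0$, then (\ref{eq:omega}) gives $|p_1(x_1)-p_1^*(x_1)|\le c(\sqrt\Delta+\sqrt{\Delta'})$. If $\omega_{p^*}(x_1)=0$, then $w^*(\cdot|x_1)=q^*$, so $p_1^*(x_1)=0$ and $p_1(x_1)\le\Delta'/I^*$. Altogether,
\[
\delta^2\le c(\Delta+\Delta')\le c\big(\Delta+\delta\sqrt\Delta\big),
\]
which implies $\delta^2\le c\Delta$.

\end{document}
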